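# Optimal Pricing for Acyclic Queueing Networks: Are Large Buffers Enough for a Static Price?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suk and Wang (2017) proved that static pricing is asymptotically optimal for a tandem queue with a large first buffer, provided that the utilizations of all stations *sum* to less than one. They left general topologies open. We settle the worst case for acyclic networks with one Poisson entrance, exponential single servers, Markovian routing and communication blocking, when the provider has a price that turns all customers away. If the utilizations sum to $\rho$, the worst-case limiting ratio of static to dynamic revenue is exactly $\min\{1,1/\rho\}$. This remains so when all buffers are equal and tend to infinity and every individual station is arbitrarily lightly loaded. The cause is a collapse of throughput. We construct fixed acyclic Jackson networks whose steady-state throughput, for every sufficiently large common buffer size, is essentially that of one server doing all the work. In contrast, static pricing is asymptotically optimal in networks of underloaded stations if routes never merge, or if each buffer outgrows all preceding buffers together.

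## 1. Introduction

Service systems with limited waiting space are commonly modeled as queueing networks with blocking. A provider who sells access to such a system can quote one price at all times or let the price follow the state. The first option is much easier to operate. One expects it to lose little when buffers are large and every server has spare capacity, since the infinite-buffer network is then stable and a full buffer ought to be rare.

**The tandem case.** Suk and Wang (2017) confirm this expectation for a line of $J$ stations under the condition $\lambda(1/\mu_1+\dots+1/\mu_J)<1$. They compare the line with a single server that performs all $J$ tasks of one customer before starting the next. Their condition is much stronger than the usual one, $\lambda<\min_j\mu_j$, because the comparison gives no credit for servers working simultaneously.

**General topology.** Their paper closes by proposing networks of general topology for further study. Two questions arise.

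- Is static pricing asymptotically optimal whenever every station is underloaded and all buffers are large?
- If it is not, what does a static price guarantee?

We study acyclic networks, so deadlock plays no role. The first answer is no. The second is that a static price guarantees the revenue of the single-server comparison, and nothing more.

### 1.1. Our Contributions

**A motivating example.** Theorem 2, with $\Lambda=100$ and $k=90{,}000$, gives an acyclic Jackson network in which no station has utilization above $1\%$. With infinite buffers it serves everyone. Now give every station a buffer of size $B$, and let a server wait when its destination is full. For every sufficiently large $B$, more than $98\%$ of the customers are lost in steady state. A provider who stops selling whenever the network holds $B+1$ customers loses a fraction that vanishes exponentially in $B$.

**Summary of main contributions.** All results concern the model of Section 2.

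1. We construct networks that exhibit this collapse. Their topology, routing and rates do not depend on $B$, and the throughput bound holds for all static prices simultaneously (Theorem 2).
2. We prove a matching guarantee for every acyclic network (Theorem 1). Together these results give the exact worst-case limiting revenue ratio for each demand curve. They show that the threshold $\rho=1$ cannot be raised, and that the worst case with $J$ stations has order $1/J$ (Corollary 1).
3. We give two structural conditions under which the usual load condition does suffice (Theorem 3).

### 1.2. Literature Review

**Static versus dynamic pricing.** Paschalidis and Tsitsiklis (2000) and Paschalidis and Liu (2002) establish asymptotic optimality of static prices in large loss systems and loss networks. Suk and Wang (2017) and Wang et al. (2019) treat tandem queues with blocking. Constant-factor guarantees are known for reusable resources (Besbes et al. 2022) and vehicle sharing networks (Elmachtoub and Shi 2026). Bergquist and Elmachtoub (2023) obtain such guarantees for a single station with congestion costs. Their static policies include an occupancy cutoff, which counts as dynamic in the terminology used here.

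**Instability and metastability.** Multiclass networks can be unstable although every station is underloaded (Kumar and Seidman 1990, Lu and Kumar 1991, Rybko and Stolyar 1992), even at arbitrarily light loads (Bramson 1994). We borrow from this work the idea of a circulating batch that grows, and the idea of a *virtual station* whose members cannot work together (Dai and Vande Vate 2000). Those examples have several customer classes and feedback between stations. Ours has neither, and its infinite-buffer version is stable. We also use fluid limits in the manner of Dai (1995). Competing long-lived regimes are familiar from loss networks with alternative routing (Gibbens et al. 1990).

**Positioning.** We know of no earlier example in which an underloaded, single-class acyclic Jackson network with blocking keeps a positive loss probability as all buffers grow. Exhibiting a bad fluid trajectory would not prove this. One must show that the bad regime outweighs the uncongested regime in the stationary distribution.

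### 1.3. Outline of This Paper

Section 2 gives the model and Section 3 the results. Section 4 constructs the network. Section 5 derives the collapse from three propositions, whose full proofs appear under Supporting Proofs.

## 2. System Description and MDP Formulation

### 2.1. The Queueing Network

**System.** There are $J$ single-server, first-come first-served stations. Station $j$ has exponential service times of rate $\mu_j$ and holds at most $K_j=B_j+1$ customers. Customers enter at station 1. After station $i$, a customer moves to station $j$ with probability $p_{ij}$ and exits with the remaining probability. The network is *acyclic*: $p_{ij}=0$ unless $i<j$. The word *network* refers to these rates and probabilities. The buffer vector $\mathbf B$ is specified separately.

**Blocking rule.** A customer draws her next destination on reaching the server and keeps it until she leaves the station. A station is *enabled* if it is nonempty and this destination is the exit or a station that is not full. Station $j$ completes service at rate $\mu_j$ while enabled, and is suspended otherwise. This is communication blocking, also called blocking before service. When two stations compete for the last free place at a third, the first to finish takes it.

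**Arrivals.** Potential customers form a Poisson process of rate $\lambda$ and have independent reservation prices with distribution $F$. A price $a\in\mathcal A$ attracts customers at rate $\lambda_a=\lambda(1-F(a-))$. They enter and pay unless station 1 is full. We assume that $0<\sup_a a\lambda_a<\infty$. Unlike Suk and Wang, we let the provider *close* the entrance, that is, quote a price that nobody accepts.

**Loads.** Let $h_j$ be the probability that an admitted customer visits station $j$. Define the *serial rate*, the *bottleneck rate* and the *total utilization* by
$$
\nu=\Big(\sum_j h_j/\mu_j\Big)^{-1},\qquad \kappa=\min_j\mu_j/h_j,\qquad \rho=\lambda/\nu .
$$
The utilization of station $j$ is $\lambda h_j/\mu_j$, so every station is underloaded exactly when $\lambda<\kappa$. For a tandem line, $\rho$ is the quantity that Suk and Wang assume to be less than one.

### 2.2. Policies and Performance Metric

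The state consists of the queue lengths and the destinations of the customers at the servers. A policy assigns a price to each state, and is *static* if that price is constant. The empty state is reachable from every state, so each policy has a unique stationary distribution. Its *gain* is its stationary revenue rate.

Let $G_{\rm dyn}(\mathbf B)$ and $G_{\rm st}(\mathbf B)$ be the suprema of the gain over all policies and over static policies. Let $\theta(\alpha;\mathbf B)$ be the throughput when willing customers arrive at the constant rate $\alpha$. Then $G_{\rm st}=\sup_a a\,\theta(\lambda_a;\mathbf B)$. Put
$$
U(y)=\sup_{a\in\mathcal A}\,a\min\{\lambda_a,y\}.
$$

**Proposition 1.** *For every network and every $\mathbf B$,*
$$
G_{\rm dyn}\le U(\lambda)\le\max\{1,\rho\}\,U(\nu),\qquad G_{\rm dyn}\le (J+1)\,U(\nu).
$$
*If $\lambda<\kappa$, then $G_{\rm dyn}\to U(\lambda)$ as $\min_jB_j\to\infty$.*

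*Proof.* The revenue rate never exceeds $\sup_a a\lambda_a=U(\lambda)$, and $a\lambda_a\le U(\nu)\max\{1,\lambda_a/\nu\}$. This gives the first two inequalities. It also bounds the gain of a policy with throughput $\theta$ by $U(\nu)(1+\theta/\nu)$. Station $j$ is enabled with probability $\theta h_j/\mu_j$, so $\theta/\nu\le J$.

For the limit, quote $a$ while the network holds fewer than $n=\min_jK_j$ customers, and close otherwise. No server is ever blocked. By Jackson (1963), the stationary law of the queue lengths $(s_j)$ is proportional to $\prod_j(\lambda_ah_j/\mu_j)^{s_j}$ on $\{\sum_j s_j\le n\}$. The entrance is therefore closed with probability exponentially small in $n$, and the gain tends to $a\lambda_a$. ∎

## 3. Main Results

### 3.1. A Guarantee for Every Network

**Theorem 1.** *For every acyclic network and every $\alpha>0$ there is a constant $C$, independent of all buffer sizes, such that*
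$$
\theta(\alpha;\mathbf B)\ge\min\{\alpha,\nu\}-C/B_1\qquad(B_1\ge1).
$$
*Consequently, $\liminf_{B_1\to\infty}G_{\rm st}\ge U(\nu)$.*

*Proof.* See Section EC.1.

### 3.2. Collapse Under Static Pricing

Our main theorem shows that the serial rate in Theorem 1 cannot be improved, even when the bottleneck rate is arbitrarily larger.

**Theorem 2.** *Let $\Lambda\ge1$ and let $k\ge16\Lambda$ be an integer. There is an acyclic network with*
$$
1-3/k^2\le 1/\nu\le1+12/k,\qquad \kappa\ge k/9,
$$
*such that, for all sufficiently large $B$,*
$$
\theta\big(\alpha;(B,\dots,B)\big)\le1+1/k\qquad\text{for every }\alpha\le\Lambda .
$$
*The same conclusions hold for a network with only $2k+3$ stations, whose capacities are fixed integer multiples of $B+1$.*

*Proof.* See Sections 4 and 5.

**Corollary 1.**

(a) *Fix the demand $(\lambda,F,\mathcal A)$ and $\nu>0$. Every acyclic network with serial rate $\nu$ satisfies*
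$$
\liminf_{B_1\to\infty}G_{\rm st}/G_{\rm dyn}\ge U(\nu)/U(\lambda).
$$
*For each $\varepsilon\in(0,1)$ there is such a network, with every utilization at most $\varepsilon$, for which equal buffers $B$ give*
$$
\limsup_{B\to\infty}G_{\rm st}/G_{\rm dyn}\le(1+\varepsilon)\,U(\nu)/U(\lambda).
$$

(b) *The infimum of the limiting ratio over all demands and acyclic networks with total utilization $\rho$ is $\min\{1,1/\rho\}$.*

(c) *For odd $J\ge35$, the infimum over demands, acyclic networks with $J$ stations, and buffer sequences with $\min_jB_j\to\infty$ lies between $1/(J+1)$ and $40/J$.*

*Proof.* All lower bounds follow from Theorem 1 and Proposition 1.

For (a), apply Theorem 2 with $\Lambda=\max\{1,2\rho\}$, and let $\nu_k\le2$ be the resulting serial rate. Multiply all service rates by $\nu/\nu_k$. The new network has serial rate $\nu$ and utilizations at most $18\rho/k$. For large $B$, its throughput at every $\alpha\le\lambda$ is at most
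$$
\nu(1+12/k)(1+1/k)\le\nu(1+14/k).
$$
Hence $G_{\rm st}\le(1+14/k)U(\nu)$. For large $k$, Proposition 1 gives $G_{\rm dyn}\to U(\lambda)$.

For (b), let every reservation price equal 1 and let $1\in\mathcal A$, so that $U(y)=\min\{\lambda,y\}$. For (c), use this demand with $J=2k+3$ and $\lambda=\Lambda=k/16$. The limiting ratio is at most $17/k\le40/J$. ∎

For example, let reservation prices be uniform on $\mathcal A=[0,1]$ and let $\rho\ge2$. The worst-case limiting ratio is then $4(\rho-1)/\rho^2$, which equals $0.36$ at $\rho=10$.

### 3.3. When the Usual Load Condition Suffices

**Theorem 3.** *Let the network be acyclic with $\lambda<\kappa$. Then $G_{\rm st}/G_{\rm dyn}\to1$ along any sequence of buffer vectors for which either*

(a) *$K_j-\sum_{i<j}K_i\to\infty$ for every $j$; or*

(b) *$\min_jB_j\to\infty$, and no station receives customers from two different stations.*

*Proof.* See Section EC.1.

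**Insights.** In networks with merges, large buffers and light loads do not by themselves justify a static price. The location of the space matters, because upstream space can hold the batches that jam downstream stations. The remedy is simple: the policy in Proposition 1 needs only one price and a count of the customers in the network.

## 4. The Network

Fix $\Lambda$ and $k$ as in Theorem 2, and put
$$
K=B+1,\qquad \delta=k^{-2},\qquad c=k/8\ \ (\ge2\Lambda),\qquad p=(1-\delta^2)/k .
$$
A *store* of length $n$ is a tandem line of $n$ stations, each of capacity $K$. Its last station is its *outlet*.

The network has stores $E$, $M$ and $D_1,\dots,D_k$, of lengths $n_E$, $n_M$ and $n_D$ respectively. It also has $k$ *workers* $A_1,\dots,A_k$ and a *gate* $L$, each a single station of capacity $K$. Customers enter at the first station of $E$. The lengths and a speed parameter $H$ will be chosen to depend on $k$ only.

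| Station | Rate | Destinations (probabilities) |
|---|---|---|
| Outlet of $E$ | $H^2$ | $L$ $(\delta)$, $A_k$ $(\delta)$, $M$ $(1-2\delta)$ |
| Outlet of $M$ | $H$ | $L$ $(\delta^2)$, each $D_i$ $(p)$ |
| Outlet of $D_i$ | $H^3$ | $A_i$ |
| Other store stations | $H^3$ | next station of the store |
| $A_j$ | $1$ | each $A_i$ with $i<j$ $(\delta)$, otherwise exit |
| $L$ | $\delta c$ | exit |

The order $E,M,D_1,\dots,D_k,L,A_k,\dots,A_1$ shows that the network is acyclic. For the version with $2k+3$ stations, replace each store of length $n$ by its outlet, with capacity $nK$. The proof applies to both versions.

**Loads.** A customer entering $M$ reaches some $D_i$ with probability $w_M=1-\delta^2$. For a customer entering $E$, this probability is $w_E=(1-2\delta)w_M\ge1-3\delta$.

A visit to a worker is followed by another with probability at most $1/k$. The mean number of worker visits therefore lies in $[1-3\delta,\,1+2/k]$. Each worker is visited with probability at most $p+3\delta\le2/k$. The mean work per customer at $L$ is at most $(\delta+\delta^2)/(\delta c)\le9/k$. The mean work in all stores together is at most $1/k$ once $H$ is large. This proves the bounds on $\nu$ and $\kappa$ in Theorem 2.

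**The mechanism, informally.** A fast station wins almost every free place at a merge. A slower competitor then stops altogether as soon as its first customer needs that merge. Suppose that $E$ holds a batch of $V\gg K$ customers.

1. The batch moves from $E$ to $M$ at rate about $c$. It stays in $M$, because $E$ monopolizes the gate.
2. When $E$ empties, $M$ quickly divides the batch among the stores $D_i$. Then $D_k$ monopolizes $A_k$, which stops $E$.
3. While $D_i$ is nonempty, all workers $A_j$ with $j>i$ are stopped. The workers clear their shares one after another, in total time about $V$.

Meanwhile $E$ collects a new batch of about $\alpha V$ customers. If $\alpha>1$, the batches grow until the entrance overflows.

## 5. Proof of the Collapse

Let $e,m,q_i,\ell,y_i$ be the numbers of customers in $E,M,D_i,L,A_i$. Define
$$
x_i=q_i+y_i-K,\qquad N=w_Ee+w_Mm+\sum_iq_i .
$$
We use the following integers, which depend only on $k$:
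$$
C_0=2k^2+5k+1,\qquad \tau=8kC_0,\qquad Q=(\tau+4)/\delta^2,\qquad z=(k+4)Q .
$$
A *window* is a time interval of length $T=\tau K$. Let $Z_E$, $Z_M$ and $Z_D$ count the departures in a window from $E$, from $M$, and from all the $D_i$ together. A state is *roomy* if $M$ and each $D_i$ have at least $zK$ free places.

**Events.** Drive the willing arrivals, the gate and the workers by independent Poisson clocks. A ring has no effect if the corresponding move is impossible. Give each station an i.i.d. sequence of routing decisions, whose first term may be fixed by the initial state. Its *next destination* is its first unused decision.

An *event* is a ring or a service completion in a store. Rings have rank 0, and a station of rate $H^r$ and its completions have rank $r$. An event is *out of turn* if a station of higher rank is enabled just before it. A state is *calm* if no store station is enabled. We repeatedly use the following immediate fact.

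> **(O)** If no station of rank 3 is enabled, then every nonempty store has a nonempty outlet, the first station of a store is full only if the whole store is full, and $q_i>0$ implies $y_i=K$.

**Typical windows.** A *run* of $E$ is a maximal block of decisions of its outlet that contains no $A_k$. A *run* of $M$ is a maximal block of decisions of its outlet that contains no $L$. Let $S=\{t:x_k(t-)\ge1\}$, and write $|\cdot|$ for Lebesgue measure. For $\gamma\in(0,1)$, a window is *$\gamma$-typical* if the following hold.

- **(R1)** For each clock and each subinterval $I$, the numbers of rings in $I$ and in $I\cap S$ are within $\gamma K$ of the clock rate times $|I|$ and $|I\cap S|$, respectively.
- **(R2)** For the outlets of $E$ and $M$ and for each worker, every block among the first $QK$ decisions contains each destination its expected number of times, up to an error of $\gamma K$.
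- **(R3)** Among the first $QK$ decisions of $E$, and likewise of $M$, any $r$ runs have total length at most $r\gamma^{-1/3}+\gamma K$.
- **(R4)** At most $\gamma K$ events are out of turn, and the state is calm for all but $\gamma K$ units of time.

In a typical window at most $(\tau+2)K$ customers enter $L$. By (R2), this forces $Z_E,Z_M<QK$. It follows that

$$\text{the content of each store varies by at most }QK\text{ in a typical window.}\tag{1}$$

**Lemma 1.** *For every sufficiently small $\gamma$ there is $\beta=\beta(k,\gamma)>0$ with the following property. Given the store lengths and $R>0$, if $H$ is large enough, then for all large $K$, all $\alpha\le\Lambda$ and all initial states:*

(a) *a window is $\gamma$-typical with probability at least $1-e^{-\beta K}$;*

(b) *the probability that it has at most $RK$ rings and violates (R4) is at most $e^{-RK}$.*

The proof is in Section EC.2. It is essential that $\beta$ does not depend on the store lengths.

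The next proposition says that the $k$ workers act as one whenever the network is congested.

**Proposition 2.** *For all sufficiently small $\gamma$, depending only on $k$, and all $K\ge1/\gamma$, every $\gamma$-typical window that starts in a roomy state with $N\ge zK$ satisfies*
$$
Z_D\le(\tau+C_0)K .
$$

Section EC.3 proves this through a fluid limit. From now on, fix $\gamma\le\delta/4$ small enough for Lemma 1 and Proposition 2.

**Proposition 3.** *There is an integer $n=n(k)$ such that, if all store lengths are at least $2n+z$ and $H$ is large enough, the stationary probability of $\{N<zK\}$ tends to zero as $K\to\infty$, uniformly in $\alpha\in[1+1/k,\Lambda]$.*

Section EC.4 shows that congestion starts at an exponential cost that does not depend on $n$, whereas the cost of ending it grows with $n$.

**Proposition 4.** *Given $n_E$ and $\varepsilon>0$, there are $n_M,n_D\ge n_E$ such that, for $H$ large enough, all large $K$ and all $\alpha\le\Lambda$, the stationary state is roomy with probability at least $1-\varepsilon$.*

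Section EC.5 proves this by two drift estimates.

*Proof of Theorem 2.* Take $n_E=2n+z$. Choose $n_M$ and $n_D$ by Proposition 4 with $\varepsilon=1/(16k^2)$, and then choose $H$. The network is now fixed. Since $\theta\le\alpha$, we may assume that $\alpha\ge1+1/k$.

In steady state, $\mathbb E Z_D=w_E\theta T$. On every path, $Z_D$ is at most $kK$ plus the number of worker rings. Its mean given the initial state is thus at most $2kT$, and its second moment is $O(K^2)$. By Lemma 1 and the Cauchy–Schwarz inequality, atypical windows contribute $o(K)$ to its mean. Propositions 2–4 now give
$$
w_E\theta\le1+\frac{C_0}{\tau}+2k\varepsilon+o(1)=1+\frac1{4k}+o(1),
$$
uniformly in $\alpha$. Since $k\ge16$,
$$
w_E(1+1/k)\ge(1-3/k^2)(1+1/k)\ge1+1/(2k).\tag{2}
$$
Hence $\theta\le1+1/k$ for all large $K$. ∎

## 6. Concluding Comments

The single-server comparison of Suk and Wang is conservative for tandem lines, but it describes the worst acyclic network exactly. A static price can forfeit all the benefit of servers working in parallel, while a cap on the total population preserves it.

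Theorem 2 is a worst-case statement about steady state. Its rates are widely separated, and a network started empty behaves like a stable Jackson network until a buffer first fills. The construction also uses the race for a free place under communication blocking. We have not proved a counterpart for rules that release blocked servers in first-come first-served order. That question remains open, as does a complete description of the topologies that permit collapse.

---

# Supporting Proofs

## EC.1. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Let $W$ be the expected total service time still required by the customers present, given the state. Let $\chi$ be the number of enabled stations. An admission changes $W$ by $1/\nu$ on average, and a completion at station $j$ changes it by $-1/\mu_j$ on average. The drift of $W$ is therefore
$$
(\alpha/\nu)\,\mathbb I\{\text{station 1 is not full}\}-\chi .
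$$
The jumps of $W$ are bounded independently of the buffers, and the stationary rate of jumps is at most $(J+1)\alpha$.

Put $\varphi(w)=(1-\nu w/B_1)^+$. If station 1 is full, then $W\ge B_1/\nu$, so $\varphi(W)=0$. Apply stationarity to $\int_0^W\varphi$. Since $\varphi$ is $(\nu/B_1)$-Lipschitz,
$$
\mathbb E[\varphi(W)\chi]\ge(\alpha/\nu)\,\mathbb E\varphi(W)-C'/B_1
$$
for a constant $C'$ independent of the buffers.

The nonempty station of largest index is always enabled. Thus $\chi\ge1$ whenever $\varphi(W)<1$, and
$$
\theta/\nu=\mathbb E\chi\ge(\alpha/\nu)\,\mathbb E\varphi(W)+\mathbb E[1-\varphi(W)]-C'/B_1\ge\min\{\alpha/\nu,1\}-C'/B_1 .
$$
Applying this to each fixed price gives the bound on $G_{\rm st}$. ∎

**Proof of Theorem 3.** By Proposition 1, it suffices to show that $\theta(\alpha;\mathbf B)\to\alpha$ whenever $r:=\alpha/\kappa<1$.

(a) Draw each customer's entire route on admission, which does not change the law of the process. Let $f_j$ be the stationary probability that station $j$ is full. Let $X$ count the customers present who have yet to complete a service at $j$, and put $b=\sum_{i<j}K_i$.

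If $X>b$, then station $j$ is nonempty, so it is enabled unless a later station is full. Balancing the crossings between levels $s$ and $s+1$ gives
$$
\mu_j\,\mathbb P(X=s+1,\ j\text{ enabled})\le\alpha h_j\,\mathbb P(X=s).
$$
Summing over levels, we obtain $\mathbb P(X\ge s+1)\le r\,\mathbb P(X\ge s)+\sum_{l>j}f_l$ for $s\ge b$. Therefore
$$
f_j\le \mathbb P(X\ge K_j)\le r^{K_j-b}+\frac1{1-r}\sum_{l>j}f_l .
$$
Backward induction on $j$ gives $f_1\to0$.

(b) We use the usual sample-path comparison (cf. Cheng and Yao 1993). Attach sequences of service times and routing decisions to the stations. Regard the entrance as a server of rate $\alpha$ with an unlimited supply. Without merges, no service is ever interrupted.

The $n$th completion at a station occurs one service time after the latest of three epochs: its previous completion, its $n$th arrival, and the departure from the destination that makes room. Reducing a buffer replaces the third epoch by a departure of higher index. By induction, no completion becomes earlier. Throughput is thus nondecreasing in every buffer size. Since $\min_jB_j\to\infty$, we can reduce the buffers to a sequence that satisfies (a). ∎

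## EC.2. Proof of Lemma 1

Conditions (R1) and (R2) concern martingales with bounded jumps and bounded rates over a horizon $O(K)$; note that $\mathbb I_S$ is predictable. By the exponential maximal inequality, they fail with probability exponentially small in $K$.

For (R3), there are at most $QK+1$ runs. Their lengths are dominated by i.i.d. variables $\xi$ with geometric tails. Since $\mathbb E[\xi;\,\xi>\gamma^{-1/3}]=o(\gamma)$, Chernoff's bound applies for small $\gamma$. It shows that the runs longer than $\gamma^{-1/3}$ have total length at most $\gamma K$, except with exponentially small probability. This implies (R3). All the exponents so far depend only on $k$ and $\gamma$.

If there are at most $RK$ rings, then there are at most $R'K$ events, where $R'$ depends on $R$, $k$ and the lengths, but not on $H$. In a state that is not calm, the next event is out of turn with probability at most $C/H$, where $C=C(k)$. The holding time is dominated by an exponential variable of rate $H$. Hence the probability in (b) is at most
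$$
2^{R'K}\big[(C/H)^{\gamma K}+e^{-\gamma HK/2}\big],
$$
which is below $e^{-RK}$ for large $H$. Finally, (R1) bounds the number of rings by a constant times $K$. So (b), with $R$ large enough, completes the proof of (a). ∎

## EC.3. Proof of Proposition 2

Suppose that the proposition fails along a sequence of windows with $\gamma\to0$ and $K\ge1/\gamma$. By (1), the stores $M$ and $D_i$ are never full in these windows.

### EC.3.1. The Fluid Limit

The first calm time is $o(K)$. Before it, at most $kK+o(K)$ customers leave the stores $D_i$.

Let $s$ be a calm time and let $t>s$. If $E$ is empty at $s$, its output in $(s,t]$ is at most the number of admissions. Otherwise, by (O), its outlet is blocked by $L$ or $A_k$. Entries to that full station cannot exceed its completions. So (R1) and (R2) bound the output of $E$ by $(t-s)/\delta+o(K)$.

The same reasoning applies to $M$, which is empty or blocked by $L$, and then to each $D_i$. Every later time is within $\gamma K$ of a preceding calm time. Thus, after the first calm time, the cumulative flows into and out of the stores, the gate and the workers are Lipschitz up to $o(K)$, with a constant depending only on $k$.

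If a store holds more than $2zK$ customers at the first calm time, subtract a constant from its content so that it starts at $2zK$. By (1), this changes neither its increments nor the fact that it stays positive. Scale time and counts by $K$, and pass to a uniformly convergent subsequence. We keep the names $e,m,q_i,\ell,x_i$ for the Lipschitz limits on $[0,\tau]$.

Let $b\in[0,\Lambda]$ be the limiting admission rate. Let $u,v,d_i$ be the output rates of $E,M,D_i$, and let $\sigma_i\in[0,1]$ be that of $A_i$. Statements about rates hold almost everywhere. We use throughout that a Lipschitz function has derivative zero almost everywhere on each of its level sets.

By (O), (R1) and (R2), we have $q_i=x_i^+$, $x_i\ge-1$, $0\le\ell\le1$, and
$$
e'=b-u,\qquad m'=(1-2\delta)u-v,\qquad q_i'=pv-d_i,
$$
$$
x_i'=pv+\delta u\,\mathbb I\{i=k\}+\delta\sum_{j>i}\sigma_j-\sigma_i,\qquad \ell'\ge\delta u+\delta^2v-\delta c .
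$$
The last relation is an equality when $\ell>0$.

**Lemma EC.1.** *The limit has the following properties.*

- **(P1)** *If $x_i>0$, then $\sigma_j=0$ for all $j>i$. If $x_k>0$, then $u=0$.*
- **(P2)** *If $m>0$, then $u+\delta v=c$.*
- **(P3)** *If $e>0$ and $x_k<0$, then $v=0$ and $u=c$.*
- **(P4)** *If $x_j>-1$ and $x_i<0$ for all $i<j$, then $\sigma_j=1$.*
- **(P5)** *If $e>0$, $m>0$ and $x_k\le0$, then $v=0$ and $u=c$.*

*Proof.* The hypotheses of (P1)–(P4) are strict inequalities, so they hold throughout small intervals before the limit is taken.

(P1) While $q_i>0$, any entry to $A_i$ that does not come from $D_i$ is out of turn, by (O). There are $o(K)$ such entries. By (R2), each other station that routes to $A_i$ makes $o(K)$ departures in all.

(P2) By (O), the gate is full at calm times. Hence $\ell=1$ and $\ell'=0$.

(P3) Whenever $L$ has room, either a rank 3 station or the outlet of $E$ is enabled. Every move from $M$ to $L$ is therefore out of turn, and $v=0$ by (R2). The gate is again full at calm times, so $u=c$.

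(P4) Worker $j$ is nonempty and none of its destinations is full.

(P5) This property covers the boundary $x_k=0$ and needs a finer count. Before the limit, take an interval $I$ on which $E$ and $M$ are nonempty. Let $V$ be the number of departures from $M$ in $I$. Say that $E$ *waits* if its next destination is $A_k$ and $A_k$ is full. Call a departure from $M$ *early* if $E$ is not waiting just before it.

*Step 1: there are $O(\gamma^{2/3}K)$ early departures.* Group each departure from $M$ to $L$ with the run that follows it. Consider a group that begins in $I$ and has no event out of turn from its first departure to its last departure in $I$, inclusive.

Just before the first departure, $L$ has room and no station of rank 2 or 3 is enabled. By (O), $E$ waits. From then until the last departure, the next destination of $M$ is some $D_i$. So either a rank 3 station or the outlet of $M$ is enabled. No ring can occur, because it would be out of turn. Hence $A_k$ stays full and $E$ keeps waiting.

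Early departures therefore lie in at most $\gamma K+1$ groups, and (R3) gives the claim.

*Step 2: $E$ sends $o(K)$ customers to $L$ at times in $I\cap S$.* The *span* of a run of $E$ extends from just after the preceding move to $A_k$ until the last departure of the run. During a span $E$ does not wait, so $x_k$ increases only through early departures.

Suppose that a span begins in $I$ and meets $I\cap S$. Then either it contains an early departure, or $x_k\ge1$ at its start. In the second case, just before the preceding move to $A_k$ we had $x_k\ge0$ and $y_k<K$. Thus $q_k>0$, and that move was out of turn.

By Step 1, only $O(\gamma^{2/3}K)$ spans meet $I\cap S$. By (R3), their runs have total length $O(\gamma^{1/3}K)$.

*Step 3: $|I\cap S|\le\delta V/c+o(K)$.* Consider a ring of $L$ in $I\cap S$ that is not out of turn. It finds a calm state, so the outlet of $M$ is blocked by $L$, and the ring frees a place. That outlet remains enabled until the place is filled, so any ring in between is out of turn.

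With at most $\gamma K+1$ exceptions, the place is therefore filled within $I$ and before the next ring. Since $x_k$ decreases only at rings, it is filled at a time in $S$. By (R2) and Step 2, there are at most $\delta^2V+o(K)$ such entries to $L$. Condition (R1) gives $\delta c\,|I\cap S|\le\delta^2V+o(K)$.

*Step 4.* Each move from $M$ to $D_k$ that is not early raises $x_k^+$ by one. There are at least $pV-o(K)$ such moves. The quantity $x_k^+$ falls only at rings of $A_k$ in $S$, of which $I$ contains at most $|I\cap S|+o(K)$. In the limit,
$$
q_k'\ge(p-\delta/c)\,v\qquad\text{on }\{e>0,\ m>0\}.
$$
Here $p>\delta/c$, and $q_k'=0$ on $\{x_k\le0\}$. Thus $v=0$ there, and (P2) gives $u=c$. ∎

### EC.3.2. Bounding the Fluid Output

If $x_i\le0$, then $d_i=pv$. If $x_i>0$, then $d_i\le\sigma_i$, and by (P1) at most one of these $\sigma_i$ is nonzero. Therefore
$$
\sum_id_i\le1+\psi,\qquad \psi:=\sum_ipv\,\mathbb I\{x_i\le0\}\le kpv\le v .\tag{3}
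$$
We show that $\int_0^\tau\psi\le4k+2/\delta$. Put $Y=m+\sum_iq_i$. We first record three facts.

**(A)** *If $m>0$ and either $e=0$ or $x_k>0$, then $x_i'\ge pv/2\ge1$ for every $i$.* In both cases $u\le\Lambda\le c/2$. By (P2), $v\ge c/(2\delta)$, so $pv\ge2$.

**(B)** *While $x_k>0$, both $m$ and $Y$ are nonincreasing, and $x_k$ can return to zero only when $Y=0$.* The first claim holds because $u=0$. Suppose that $x_k$ returns to zero at time $t$. If $m(t)>0$, then $x_k$ increases just before $t$, by (A). If $x_i(t)>0$ for some $i<k$, then $x_k$ is nondecreasing just before $t$, by (P1). Both are impossible.

**(C)** *If $e>0$, $Y>0$ and $x_k\le0$, then $v=0$.* By (P3) and (P5), only the case $m=x_k=0$ remains. There some $x_i$ with $i<k$ is positive. Hence $\sigma_k=0$ and $0=x_k'\ge pv$.

Let $t_2$ be the first zero of $Y$, or $\tau$ if there is none. Let $t_1=\min\{t_2,\inf\{t:x_k(t)>0\}\}$.

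**The interval $[0,t_1)$.** By (C), $v=0$ whenever $e>0$. So we may assume that $e$ has a first zero $t_0<t_1$, and consider only $[t_0,t_1)$. We claim that $e$ and $m$ are never both positive there.

Suppose that they are both positive at $t$, and let $s<t$ be the last preceding zero of $e$. On $(s,t]$ we have $v=0$, so $m$ is nondecreasing. By (P3) and (P5), $e'<0$ wherever $m>0$ or $x_k<0$. Since $e(t)>e(s)$, there is $s'\in(s,t)$ with $m=0$ on $[s,s']$ and $m>0$ on $(s',t]$.

Because $Y>0$, some $x_i$ with $i<k$ is positive at each time in $[s,s']$, and also slightly beyond $s'$. There $\sigma_k=0$. So $x_k$ is nondecreasing on $[s,s']$ and strictly increasing just after $s'$, where $u=c$. Since $x_k\le0$, it follows that $x_k<0$ on $[s,s']$. Then $e'<0$ throughout $(s,t)$, a contradiction.

At each time in $[t_0,t_1)$, therefore, either $m=0$, so that $\sigma_k=0$, or (A) applies. In both cases $x_k'\ge pv/2$. As $x_k\in[-1,0]$, we get $\int pv\le2$. This interval contributes at most $2k$ to $\int\psi$.

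**The interval $(t_1,t_2)$.** By (B), $x_k>0$ throughout, so $u=0$ and $m$ is nonincreasing. Once $m=0$, we have $v=0$. Until then, (A) gives $x_i'\ge pv/2$, so $\int pv\,\mathbb I\{x_i\le0\}\le2$ for each $i$. This interval also contributes at most $2k$.

**The interval $[t_2,\tau]$.** Assume that $t_2<\tau$. Since $Y(t_2)=0$, (1) shows that $m$ and each $q_i$ were at most $Q$ at the start of the window. There $N\ge(k+4)Q$, so $e\ge3Q$. Hence $e>0$ throughout.

Let $(s,t)$ be a maximal open subinterval of $(t_2,\tau)$ on which $Y>0$, so that $Y(s)=0$. Put $s'=\min\{t,\inf\{r>s:x_k(r)>0\}\}$. By (B), $Y$ is nonincreasing on $[s',t]$, so $s'>s$.

On $(s,s')$, fact (C) gives $v=0$. Hence all $q_i$ remain zero, $m=Y>0$, and $u=c$. The inflow to each worker is at most $\delta c+\delta k<1$. If $j$ is the least index with $x_j=0$, then (P4) gives $x_j'<0$, which can happen only on a null set. Thus all $x_j$ are negative almost everywhere. By (P4) again, $x_k'<0$ whenever $x_k>-1$.

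It follows that $x_k(s')<0$, so $s'=t$. Since $m$ is increasing, $Y(t)>0$, and so $t=\tau$. The interval $[t_2,\tau]$ therefore consists of an initial part on which $Y=0$, possibly followed by a final part on which $v=0$.

On the initial part, $v=(1-2\delta)u$. This rules out $x_k<0$, by (P3). Let $j$ be the least index with $x_j=0$. By (P4),
$$
1=\sigma_j\le(1/k+\delta)u+\delta k .
$$
Hence $u\ge k/2=4c$ and $\ell'\ge\delta u/2$. Since $0\le\ell\le1$, this part contributes at most $\int u\le2/\delta$.

Combining the three intervals with (3), and adding the output before the first calm time, we obtain
$$
\limsup Z_D/K\le\tau+5k+2/\delta=\tau+C_0-1
$$
along the subsequence. This contradicts the choice of the windows. ∎

## EC.4. Proof of Proposition 3

Observe the process at multiples of $T$. Let $n\ge3z$ be an integer to be chosen. Call a state *low* if $N<zK$, *high* if $N\ge nK$, and *middle* otherwise.

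The quantity $N$ decreases only when a customer leaves a store for the gate or a worker, and then by at most one. Its total decrease in a window is thus at most
$$
\Xi:=(k+1)K+\text{the number of gate and worker rings}.
$$

**Growth from middle states.** In a middle state each store holds fewer than $2nK$ customers, so it has at least $zK$ free places. In a typical window every lost arrival is then out of turn, by (1) and (O). At least $\alpha T-2\gamma K$ customers are admitted.

By (R2), the increment $\Delta N$ is within $2\gamma K$ of $w_E$ times the number of admissions, minus $Z_D$. Proposition 2 and (2) give
$$
\Delta N\ge\Big(\frac{\tau}{2k}-C_0-4\gamma\Big)K\ge K\tag{4}
$$
with probability at least $1-e^{-\beta K}$.

**Leaving low states.** Consider the event that a window has exactly $(2z+2k+3)K$ arrival rings and no other ring. Since $1\le\alpha\le k$, its probability is at least $2e^{-c_1K}$ for some $c_1=c_1(k)$.

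Apply Lemma 1(b) with $R=\max\{c_1,2z+2k+3\}$. This event and (R4) then hold together with probability at least $e^{-c_1K}$. From a low state, $E$ cannot fill on this event, because $n_E\ge7z$. So at least $(2z+2k+2)K$ customers are admitted. Since $w_E\ge1/2$ and $\Xi=(k+1)K$, the window ends with $N\ge zK$.

Combine this with (4). For large $K$, a high state is reached from any state within $n+1$ windows with probability at least $e^{-c_1K}/2$. The expected number of windows needed is therefore at most
$$
2(n+1)e^{c_1K}.\tag{5}
$$

**Descent from high states.** Put $C_1=(k+1)(1+2\tau)$. The Poisson moment generating function gives $\mathbb Ee^{s\Xi}\le e^{sC_1K}$ for $0\le s\le1$. Let $\eta=\min\{1/2,\ \beta/(4C_1)\}$. In a middle state, (4) and the Cauchy–Schwarz inequality give
$$
\mathbb Ee^{-\eta\Delta N}\le e^{-\eta K}+e^{-\beta K/2}e^{\eta C_1K}\le1
$$
for large $K$. So $e^{-\eta N}$ is a supermartingale while the chain is in middle states.

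One window after a high state, $\mathbb Ee^{-\eta N}\le e^{-\eta(n-C_1)K}$. By optional stopping, the probability of reaching a low state before returning to a high state is at most
$$
e^{-\eta(n-z-C_1)K}.\tag{6}
$$

**Comparison.** The constants $\eta$, $c_1$ and $C_1$ do not depend on the store lengths or on $H$. Choose $n$ so that $\eta(n-z-C_1)\ge c_1+1$. Decompose the stationary chain at its last visit to a high state. This bounds the probability of a low state by the largest expected number of low visits between two consecutive high visits. That number is at most the product of (5) and (6), which is at most $2(n+1)e^{-K}$. ∎

## EC.5. Proof of Proposition 4

In this section $C$ denotes constants that depend only on $k$.

The outlets of $E$ and $M$ can each use the decision $L$ at most $K$ times plus the number of gate rings. The gaps between such decisions are geometric and independent of the clocks. Hence $Z_E$ and $Z_M$ have second moments at most $CK^2$ from every initial state. The same then holds for the increments over a window of
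$$
V_1=k\Big(m+\sum_iq_i\Big)+\sum_jj\,y_j,\qquad V_2=we+\delta^2m+\ell,
$$
where $w=\delta+(1-2\delta)\delta^2$.

For either function $V$, any level $\bar V$, and $f=(V-\bar V)^+$, we have $((V+\Delta V-\bar V)^+)^2\le(f+\Delta V)^2$. Stationarity therefore gives
$$
-2\,\mathbb E[f\,\Delta V]\le CK^2 .\tag{7}
$$

**The stores $D_i$.** A departure from $E$ raises $V_1$ by at most $k$. A completion at a worker lowers it by at least one. No other event raises it.

Suppose that $V_1\ge\bar V_1:=k(n_M+kz+k)K$. Then $q_i\ge zK$ for some $i$, and in a typical window $D_i$ stays nonempty. All entries to $A_i$ from elsewhere are out of turn.

If $i=k$, then $E$ sends at most $\gamma K$ customers to $A_k$. If $i<k$, then by (R2) worker $k$ completes at most $2\gamma K/\delta$ services, so $E$ sends it at most $K+2\gamma K/\delta$ customers. In either case (R2) gives $Z_E\le2K/\delta$. Including atypical windows, $\mathbb EZ_E\le3K/\delta$ for large $K$.

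At calm times of a typical window, $A_i$ is full, and the nonempty worker of least index is enabled. The expected number of worker completions is thus at least $T/2$ for large $K$. Since $\tau\ge16k/\delta$,
$$
\mathbb E\,\Delta V_1\le3kK/\delta-T/2\le-K .
$$
By (7), $\mathbb EV_1\le\bar V_1+CK\le Cn_MK$ in steady state. Let $\varepsilon_D$ be the stationary probability that some $D_i$ has fewer than $zK$ free places. Markov's inequality gives
$$
\varepsilon_D\le\frac{Cn_M}{n_D-z}.\tag{8}
$$

**The store $M$.** Suppose that $V_2\ge\bar V_2:=(n_E+1+z)K$ and that every $D_i$ has at least $zK$ free places. Then $m\ge zK$. In a typical window, $M$ stays nonempty and no $D_i$ fills. So the gate is full at calm times and completes at least $\delta cT-2\gamma K$ services.

By (R2), the moves out of $E$ and $M$ change $V_2$ by at most $3\gamma K$ in total. Since $w\Lambda\le\frac34\delta c$ and $\delta c\tau=C_0$,
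$$
\Delta V_2\le(w\Lambda-\delta c)T+6\gamma K\le-2K .
$$
Hence $\mathbb E\,\Delta V_2\le-K$ from these states when $K$ is large.

From every state, $\mathbb E|\Delta V_2|\le CK$ and $V_2\le(n_E+n_M+1)K$. So (7) yields
$$
\mathbb EV_2\le CK\big(n_E+(n_E+n_M)\varepsilon_D\big).
$$
The stationary probability that $M$ has fewer than $zK$ free places is therefore at most
$$
\frac{C\big(n_E+(n_E+n_M)\varepsilon_D\big)}{n_M-z}.
$$

First choose $n_M>z$, with $n_M\ge n_E$, so that $C(n_E+1)/(n_M-z)\le\varepsilon/2$. Then use (8) to choose $n_D\ge n_E$ so that $\varepsilon_D\le\min\{\varepsilon/2,\ 1/(n_E+n_M)\}$. The two probabilities sum to at most $\varepsilon$. ∎
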